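\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dis}{dis}

\title{One Good Block: A Short Proof of the\\ Approximation Theorem for StratLearner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Does it take an exponential concentration inequality to show that random features approximate a function with exponentially small failure probability?} The main theorem behind StratLearner (Tong, 2020) is a statement of this kind, for features built from random subgraphs of a social network, and its proof rests on McDiarmid's inequality. We prove it in a few lines from the variance of an average and Markov's inequality. The theorem leaves the weights free, so we can split the features into independent blocks and keep a single block whose average is accurate. The proof gives the full statement, with nonnegative weights, and reduces the required number of features from quadratic to linear in the density ratio.
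\end{abstract}

\section{Introduction}

In misinformation prevention, a rumor spreads from a set of attackers, and one chooses protectors to start a competing cascade. StratLearner \cite{tong} learns to choose protectors when the diffusion model is unknown. It scores each candidate by a weighted sum of $K$ features, each computed on a random subgraph of the network $G=(V,E)$. The main theorem supporting this design \cite[Theorem 2]{tong} says that if
\begin{equation}\label{eq:old}
K\ \ge\ \max\Big(2\ln\frac1\delta,\,1\Big)\cdot\frac{C^2|V|^2}{\epsilon^2},
\end{equation}
then, with probability at least $1-\delta$, some weighted sum is within $2\epsilon$ of the target function in root mean square. Here $C$ bounds the ratio of the true subgraph distribution to the one used for sampling.

\textbf{Approximation through Concentration.} The proof in \cite{tong} follows Rahimi and Recht \cite{rr1,rr2}, and it is the simplest earlier proof that we know. It studies the importance-weighted average of all $K$ features in four steps: (a) bound the mean squared error; (b) deduce a bound on the mean error; (c) bound the effect of replacing one subgraph; (d) apply McDiarmid's inequality \cite{mcdiarmid}. The dependence on $\delta$ comes from the last step, whose standard proof needs a Doob martingale, Hoeffding's lemma, and the optimization of an exponential moment.

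\textbf{One Good Block.} We keep step (a) and discard the other three. By Markov's inequality, the average over a block of about $C|V|^2/\epsilon^2$ features is inaccurate with probability below $1/3$. Disjoint blocks are independent, so $b$ blocks are all inaccurate with probability below $3^{-b}$. One accurate block suffices, because every feature outside it can be given weight zero. Independent repetition is a classical device, and Sec.~\ref{sec:related} credits its closest uses. Our contribution is to observe that it replaces the entire concentration argument in this theorem, with no loss in the constants. The complete proof is Supplementary~\ref{sec:main}, which depends on no other theorem of this paper or of \cite{tong}.

\section{Problem Setting}

We recall the setting of \cite{tong}.

\subsection{Model}

Let $G=(V,E)$ be a finite directed graph, and let $\Psi$ be the set of its subgraphs on $V$ with positive edge weights. For $g\in\Psi$, let $\dis_g(S,v)$ be the length of a shortest path in $g$ from the set $S$ to the node $v$, or $\infty$ if there is no path. Given disjoint sets $M$ (attacker) and $P$ (protector), the triggering model \cite{kkt,du13} runs as follows.
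\begin{itemize}
\item \textbf{Realization}: Every node keeps a random subset of its incoming edges, and every edge $(u,v)$ receives a random delay $t_{(u,v)}>0$. This produces a random $g\in\Psi$, whose law does not depend on $M$ or $P$.
\item \textbf{Seeding}: At time $0$, the misinformation takes $M$ and the positive cascade takes $P$.
\item \textbf{Spreading}: A cascade that takes $u$ at time $t$ arrives at each out-neighbor $v$ of $u$ in $g$ at time $t+t_{(u,v)}$. The first cascade to arrive at a node takes it permanently, and the misinformation wins ties.
\end{itemize}

\subsection{Misinformation Prevention and Approximation Settings}

Let $f(M,P)$ be the expected number of nodes that the misinformation does not take. A protector is judged by its gain $f(M,P|\emptyset):=f(M,P)-f(M,\emptyset)$, which is the function to be approximated. We write $x=(M,P)$. Given a distribution $\chi$ on the finite set $2^V\times2^V$, errors are measured in the norm
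\[
\norm{h}:=\Big(\sum_x \chi(x)\,h(x)^2\Big)^{1/2}.
\]

\section{The Approximation Theorem}

Theorems \ref{thm:rep} and \ref{thm:main} are numbered as in \cite{tong}. All proofs are in Supplementary~\ref{sec:proofs}.

\subsection{Parameterization}

\begin{definition}[Class $\F_\Phi$]
The feature of a subgraph $g\in\Psi$ is
\[
f_g(M,P):=\big|\{v\in V:\ \dis_g(P,v)<\dis_g(M,v)<\infty\}\big|.
\]
With $\Phi$ denoting the set of distributions on $\Psi$, let $\F_\Phi:=\{\E_{g\sim\phi}[f_g]:\phi\in\Phi\}$.
\end{definition}

\begin{theorem}[\cite{tong}]\label{thm:rep}
In every triggering model, $f(M,P|\emptyset)=\E[f_g(M,P)]$, where $g$ is the random realization.
\end{theorem}

This identity explains the interest in $\F_\Phi$, and we include its proof only for completeness. The main theorem approximates members of $\F_\Phi$ by finite sums.

\begin{definition}[Class $\F_\G$]
For $\G=(g_1,\dots,g_K)\in\Psi^K$, let $\F_\G:=\{\sum_{i=1}^K w_if_{g_i}: w_i\in\mathbb{R}\}$.
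\end{definition}

Fix a target $f_1=\E_{g\sim\phi_1}[f_g]\in\F_\Phi$, and draw $g_1,\dots,g_K$ independently from $\phi^*\in\Phi$. As in \cite{tong}, we identify $\phi_1$ and $\phi^*$ with their densities under a common measure, assume $\phi^*>0$, and put
\[
\rho(g):=\frac{\phi_1(g)}{\phi^*(g)},\qquad C:=\sup_g\rho(g).
\]
Since $\E_{g\sim\phi^*}[\rho(g)]=1$, we have $C\ge1$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\chi$ be any distribution on $2^V\times2^V$, and let $\epsilon>0$ and $0<\delta<1$. Suppose that $K$ satisfies Eq.~\eqref{eq:old}, or merely
\begin{equation}\label{eq:new}
K\ \ge\ \Big\lceil\ln\frac1\delta\Big\rceil\cdot\frac{C|V|^2}{\epsilon^2}.
\end{equation}
Then, with probability at least $1-\delta$ over $g_1,\dots,g_K$, some $f_2\in\F_\G$ with nonnegative weights satisfies $\norm{f_2-f_1}\le2\epsilon$.
\end{theorem}

This contains Theorem 2 of \cite{tong}, which is vacuous for $\delta\ge1$. It also retains the nonnegativity of the weights, which StratLearner needs for its scoring function to be submodular.

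\begin{remark}\label{rem:moment}
The proof uses $C$ only as an upper bound on $D:=\E_{g\sim\phi^*}[\rho(g)^2]$, and $D\ge1$. Hence $D$ may replace $C$ in Eq.~\eqref{eq:new}. This covers density ratios that are square integrable but unbounded, for which Eq.~\eqref{eq:old} gives no guarantee.
\end{remark}

\begin{remark}
Our $f_2$ is an average over one block, whereas the proof in \cite{tong} uses the average over all $K$ features. We prove no exponential tail bound for the latter, and the theorem asserts none. Both averages involve the unknown $\phi_1$ and serve only to show that good weights exist. StratLearner obtains its own weights from training data.
\end{remark}

\subsection{A Refinement for High Confidence}

The freedom in the weights can be exploited further by choosing them optimally after each new feature. A separate, slightly longer argument then multiplies $\ln(1/\delta)$ by $|V|/\epsilon$ instead of its square. This refinement plays no role in the proof of Theorem~\ref{thm:main}.

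\begin{theorem}\label{thm:add}
The conclusion of Theorem~\ref{thm:main} also holds whenever
\[
K\ \ge\ \frac{C|V|^2}{\epsilon^2}+\frac{2C|V|}{\epsilon}\ln\frac1\delta .
\]
\end{theorem}

\section{Further Discussions and Related Work}\label{sec:related}

\textbf{Random Features.} The variance calculation shared by our proof and the earlier one is Maurey's empirical method \cite{pisier}. Rahimi and Recht \cite{rr1,rr2} combine it with bounded differences to obtain high probability. One can instead invoke Pinelis's inequalities for sums in a Hilbert space \cite{pinelis}, whose Bernstein form also gives a bound linear in $C$. That route moves the work into the cited inequality, which is proved by an exponential supermartingale. Our proof of Theorem~\ref{thm:main} uses no conditioning and no moment beyond the second.

\textbf{Independent Repetition.} Raising a constant success probability to $1-\delta$ by repetition underlies the median-of-means method \cite{ny,jvv}. There one must produce an estimate from the data, so a majority of the blocks has to be accurate, while an existence statement needs only one. Hayakawa, Lyons and Oberhauser \cite[proof of Proposition 4]{hlo} use disjoint blocks in this way to place a point in a random convex hull. The closest use that we know is by Hayakawa \cite[Remark 7]{hayakawa}, who takes the best of several blocks to raise the confidence of a kernel quadrature bound. His estimate for a single block depends on a truncation dimension and a spectral tail, and rests on Tukey depth and the Berry--Esseen theorem. We apply the same device directly to Maurey's calculation.

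\textbf{Greedy Approximation.} The one-step estimate behind Theorem~\ref{thm:add} comes from the analysis of greedy approximation in Hilbert spaces \cite{jones,dt}, with a random feature in place of the greedy choice. Turning expected progress into a tail bound through an exponential potential is standard drift analysis \cite{hajek}.

\textbf{Learning in Diffusion Networks.} Du et al.~\cite{du14} learn influence functions as combinations of random basis functions. Tong \cite{usco} extends the approach of StratLearner to general stochastic combinatorial problems, with a guarantee on solution quality whose feature count is again quadratic in $C$. We do not revisit that guarantee, or the results of \cite{tong} on loss-augmented inference.

\section*{Broader Impact}

This work is theoretical and changes no algorithm. Its bounds concern the existence of good weights, and they do not by themselves guarantee that a trained system limits misinformation.

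\appendix
\section*{Supplementary Material}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:rep}}

We write out the shortest-path argument sketched in \cite{tong}. Fix the realization $g$. Both cascades have the same delays, so a node $v$ is taken at time $\tau(v):=\dis_g(M\cup P,v)$. We claim that, when $\tau(v)<\infty$, the misinformation takes $v$ if and only if $\dis_g(M,v)=\tau(v)$.

The claim holds for seeds, and we proceed by induction in order of $\tau$. For any other $v$, call an in-neighbor $u$ in $g$ \emph{tight} if $\tau(u)+t_{(u,v)}=\tau(v)$. By the tie rule and the induction hypothesis, the misinformation takes $v$ exactly when some tight $u$ has $\dis_g(M,u)=\tau(u)$. Such a $u$ gives a path of length $\tau(v)$ from $M$ to $v$. Conversely, the predecessor $u$ of $v$ on such a path satisfies
\[
\tau(v)\le\tau(u)+t_{(u,v)}\le\dis_g(M,u)+t_{(u,v)}\le\tau(v),
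\]
so it is tight and has $\dis_g(M,u)=\tau(u)$. This proves the claim.

Thus the misinformation takes $v$ exactly when $\dis_g(M,v)$ is finite and at most $\dis_g(P,v)$. Compared with the empty protector, $P$ therefore saves $f_g(M,P)$ nodes. Taking the expectation over $g$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

Eq.~\eqref{eq:old} implies Eq.~\eqref{eq:new}, because $C\ge1$ and $\lceil t\rceil\le\max(2t,1)$ for $t>0$. If $2\epsilon\ge|V|$, then $f_2=0$ works, since $0\le f_1\le|V|$. Otherwise put
\[
m:=\lfloor C|V|^2/\epsilon^2\rfloor\ge4,\qquad b:=\lceil\ln(1/\delta)\rceil .
\]
As $K\ge bm$, we can fix disjoint blocks $B_1,\dots,B_b\subseteq\{1,\dots,K\}$ of size $m$. Each block average
\[
h_j:=\frac1m\sum_{i\in B_j}\rho(g_i)f_{g_i}
\]
belongs to $\F_\G$ and has nonnegative weights.

For each $x$, the variables $\rho(g_i)f_{g_i}(x)$ are independent, with mean $f_1(x)$ and second moment at most $|V|^2\,\E[\rho(g_i)^2]\le C|V|^2\,\E[\rho(g_i)]=C|V|^2$. Hence $\E[(h_j(x)-f_1(x))^2]\le C|V|^2/m$. Averaging over $x\sim\chi$ and applying Markov's inequality gives
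\[
\Pr\big[\norm{h_j-f_1}>2\epsilon\big]\ \le\ \frac{C|V|^2}{4\epsilon^2m}\ <\ \frac{m+1}{4m}\ <\ \frac13 .
\]
The blocks are independent, so all $b$ of these events occur with probability at most $3^{-b}\le\delta$. In every other case, some $h_j$ is the required $f_2$. \qed

\subsection{Proof of Theorem \ref{thm:add}}

We work in $L^2(\chi)$. Put $X_g:=f_g/|V|$, $\mu:=f_1/|V|$ and $\eta:=\epsilon/|V|$, so that $\norm{X_g}\le1$ and $\E_{g\sim\phi_1}[X_g]=\mu$. The nonnegative combinations of $X_{g_1},\dots,X_{g_t}$ form a closed convex cone. Let $p_t$ be its nearest point to $\mu$, with $p_0=0$. The distances $d_t:=\norm{\mu-p_t}$ are nonincreasing, and we must show that $\Pr[d_K>2\eta]\le\delta$.

Condition on $g_1,\dots,g_t$, suppose that $d:=d_t>2\eta$, and let $u:=(\mu-p_t)/d$. Rescaling $p_t$ cannot bring it closer to $\mu$, so $\langle u,p_t\rangle=0$ and $\langle u,\mu\rangle=d$. For $g=g_{t+1}$, define
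\[
Y:=\max(\langle u,X_g\rangle,0),\qquad Z:=\max(Y-d/2,\,0),
\]
both of which lie in $[0,1]$. The point $p_t+dYX_g$ belongs to the next cone, so
\[
d_{t+1}^2\le d^2\norm{u-YX_g}^2\le d^2(1-Y^2).
\]
With the convention $1/0=\infty$, the inequalities $(1-Y^2)^{-1/2}\ge1+Y^2/2$ and $(Y-d)^2\ge0$ give
\[
\frac1{d_{t+1}}\ \ge\ \frac1d+\frac{Y^2}{2d}\ \ge\ \frac1d+Z .
\]
Since $Z\ge0$ and $\phi^*\ge\phi_1/C$, we also have
\[
\E_{g\sim\phi^*}[Z]\ \ge\ \frac1C\,\E_{g\sim\phi_1}[Z]\ \ge\ \frac{\langle u,\mu\rangle-d/2}{C}\ =\ \frac{d}{2C}\ >\ \frac\eta C .
\]

Let $W_t:=e^{-1/d_t}$ if $d_t>2\eta$, and $W_t:=0$ otherwise. As $e^{-z}\le1-z/2$ on $[0,1]$, the last two displays yield
\[
\E[W_{t+1}\mid g_1,\dots,g_t]\le e^{-\eta/(2C)}\,W_t .
\]
This also holds when $d_t\le2\eta$, because both sides then vanish. Finally, $W_0\le1$, so
\[
\Pr[d_K>2\eta]\ \le\ e^{1/(2\eta)}\,\E[W_K]\ \le\ \exp\Big(\frac1{2\eta}-\frac{K\eta}{2C}\Big)\ \le\ \delta
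\]
whenever $K\ge C/\eta^2+(2C/\eta)\ln(1/\delta)$. \qed

\end{document}
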